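# OPTIMAL SURVIVOR SEARCH IS A ONE-PARAMETER TRIAGE RULE UNDER TWO LOG-CONVEXITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

A stationary target has prior density $p$, and its lifetime at the location $x$ has density $f(x,\cdot)$ and survival function $S(x,\cdot)$. Search effort becomes available at unit rate, and one wishes to find the target alive by a finite or infinite deadline. Stone gave optimality conditions for this problem and solved it for two cells with exponential lifetimes and exponential detection.

We solve it for any number of cells and for continuous priors, under regularity assumptions and two structural conditions. The ratio of the lifetime densities at any two locations, taken in a suitable order, must be nondecreasing and log-convex, and the derivative $b'(x,\cdot)$ of the detection function must be log-convex.

Let $\varphi(x,t)$ be the accumulated effort density and $v(x,t)=p(x)b'(x,\varphi(x,t))$. The optimal plan carries a threshold $\lambda$ satisfying

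$$-\lambda'(t)=\operatorname{ess\,sup}\{v(x,t)f(x,t):\ v(x,t)S(x,t)>\lambda(t)\},$$

and it searches only where this supremum is attained. The single number $\lambda(0)$ determines the plan and is a continuous, strictly decreasing function of the deadline. Each location is searched during at most one interval of time, and locations are abandoned in order of harshness. Two-cell examples show that neither structural condition can be dropped.

## 1. Introduction

A missing person may be in open water, on exposed ground, or in sheltered country, and his prospects of staying alive differ greatly among these. The planner of the search must weigh the chance that the person is in an area against the speed with which the chance of saving him there is disappearing. In particular, the planner must decide when to give an area up.

Stone [9] found necessary and sufficient conditions for a plan to maximize the probability of finding the target alive. His condition at a given time involves the whole future of the plan, so it verifies a guess but does not produce one. He verified a guess for two cells with exponential lifetimes, and he posed the problem of finding optimal plans for any number of cells and for more realistic lifetimes. Discenza and Stone [3] extended the conditions to moving multistate targets and adapted iterative methods such as that of Brown [1] to compute plans. Nakai [6, Section 1.3] also studied search for an object with a random lifetime. We know of no earlier rule that generates the optimal plan in the way that Koopman's rule [4] does for a target that cannot die.

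This paper gives such a rule. It covers exponential, Gompertz and truncated normal lifetimes, and gamma and Weibull lifetimes of shape at least one, when one parameter varies with location as specified in Section 2. It covers exponential detection with a known or uncertain sweep width. The rule is as follows.

*Disregard every location at which the rate of live detection does not exceed a threshold. Among the others, search those at which this rate is being lost fastest through death. Lower the threshold at that same speed.*

Section 2 states the problem and the hypotheses. Section 3 proves that the rule is necessary and sufficient for optimality and that the optimal plan never returns to a location it has left. Section 4 shows that the initial threshold determines the plan, and that varying it yields the optimal plans for all deadlines. Section 5 shows that any violation of either structural hypothesis leads to a two-cell problem in which the rule fails. Section 6 gives examples. Lognormal lifetimes and the inverse cube detection law do not satisfy our hypotheses, and we do not solve the problem for them.

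## 2. Statement of problem

Let $X$ be a Borel subset of Euclidean $n$-space, and let $0<\omega\le\infty$ be the greatest possible lifetime. The data are three Borel functions:

(i) the prior density $p\ge 0$, with $0<\int_X p\,dx\le 1$, any deficit being the probability that the target is already dead;

(ii) the lifetime density $f(x,\cdot)$ on $(0,\omega)$, with survival function $S(x,t)=\int_t^\omega f(x,s)\,ds$ and $S(x,0)=1$;

(iii) the detection function $b:X\times[0,\infty)\to[0,1]$, with $b(x,0)=0$.

A prime denotes the derivative in the last variable. Null sets of locations are discarded when convenient. The following regularity assumptions hold throughout.

**(R1)** The function $b(x,\cdot)$ is twice continuously differentiable with $b'>0$ and $b''<0$, and $K=\operatorname{ess\,sup}p(x)b'(x,0)$ is finite. We put $g=-\ln b'$, so that $g'>0$.

**(R2)** We have $f(x,t)=f_0(t)e^{-\ell(x,t)}$, where $f_0$ is continuous on $[0,\omega)$ and positive on $(0,\omega)$, and $\ell(x,\cdot)$ is nonnegative, nondecreasing and continuously differentiable on $[0,\omega)$. We put $\rho=\ell'$.

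The two structural conditions are invoked where they are needed.

**(L)** Any two locations can be labelled $x,\bar x$ so that $\rho(x,\cdot)-\rho(\bar x,\cdot)$ is nonnegative and nondecreasing. Equivalently, $f(\bar x,\cdot)/f(x,\cdot)$ is nondecreasing and log-convex. We then call $x$ *at least as harsh as* $\bar x$.

**(D)** For each $x$, the function $b'(x,\cdot)$ is log-convex; that is, $g(x,\cdot)$ is concave.

Let $\mu$ be a bounded positive Borel function. Conditions (R2) and (L) hold for the proportional hazards model $S=e^{-\mu(x)H(t)}$ whenever $H'$ is continuous, nondecreasing, and positive for $t>0$, since then $\rho=\mu H'$. This includes exponential and Gompertz lifetimes and Weibull lifetimes of common shape at least one. They also hold for gamma lifetimes with rate $\mu(x)$ and common shape at least one. They hold for normal lifetimes conditioned to be positive, with common variance and bounded means. In these last two cases $\rho$ can be taken independent of $t$. Condition (D) holds for $b=1-e^{-w(x)z}$ and for the mixtures of such functions that describe an uncertain sweep width [7].

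Fix a deadline $T\in(0,\omega]$. A *plan* is a Borel function $\psi\ge0$ on $X\times[0,\omega)$ that vanishes for $t\ge T$ and satisfies $\int_X\psi(x,t)\,dx\le1$. It need not be bounded. With $\varphi(x,t)=\int_0^t\psi(x,s)\,ds$, the probability of finding the target alive is

$$\mathbf P[\varphi]=\int_X\int_0^\omega p(x)f(x,t)\,b(x,\varphi(x,t))\,dt\,dx. \tag{2.1}$$

A plan that maximizes (2.1) is *optimal for $T$*. The problem of [9] is the case $T=\omega$. A continuous positive effort rate $m(t)$ is reduced to the unit rate by using total effort as the clock. This replaces $\rho$ by $\rho/m$, so it preserves (L) if $m$ is nonincreasing.

Given $\varphi$, define

$$v(x,t)=p(x)b'(x,\varphi(x,t)),\qquad q=vS,\qquad y=vf,\qquad D(x,s)=\int_s^\omega y(x,t)\,dt .$$

Thus $q$ is the rate of live detection per unit of effort. The *urgency* $y$ is the speed at which $q$ falls when no effort is applied. Since $v(x,\cdot)$ is nonincreasing, for $p(x)>0$ we have

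$$D(x,s)\le q(x,s),\ \text{ with equality if and only if }\varphi(x,\cdot)\text{ is constant on }[s,\omega). \tag{2.2}$$

In particular $D(x,T)=q(x,T)$, both sides being read as $0$ if $T=\omega$.

Stone's condition [9, Theorem 3.2] is that $\int_X\psi\,dx=1$ for a.e. $t<T$ and that, for some $\lambda\ge0$,

$$D(x,t)\le\lambda(t)\ \text{ a.e. on }X\times[0,T),\quad\text{with equality where }\psi(x,t)>0. \tag{2.3}$$

It remains sufficient for unbounded plans. Indeed, $zb'(x,z)\le1$ gives $\iint y\varphi\le1$. For any other plan $\tilde\psi$, concavity and Tonelli's theorem then give

$$\mathbf P[\tilde\varphi]-\mathbf P[\varphi]\le\iint y(\tilde\varphi-\varphi)=\iint D(\tilde\psi-\psi)\le0 .$$

We now define the rule.

**Definition.** A *triage run* on $[0,T)$ consists of a plan $\psi$ with $\int_X\psi\,dx=1$ for a.e. $t<T$ and a locally absolutely continuous *threshold* $\lambda:[0,T)\to(0,\infty)$ such that, for a.e. $(x,t)\in X\times[0,T)$:

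**(T1)** if $q(x,t)\le\lambda(t)$, then $\psi(x,t)=0$;

**(T2)** if $q(x,t)>\lambda(t)$, then $y(x,t)\le-\lambda'(t)$, with equality if $\varphi(x,t)>0$.

Call $x$ *eligible* at time $t$ if $q(x,t)>\lambda(t)$. Since $\varphi>0$ a.e. where $\psi>0$, effort goes only to eligible locations of greatest urgency, and $-\lambda'$ equals that urgency. Hence $\lambda$ decreases to a limit $\lambda(T)$. The run is *complete* if $q(x,T)\le\lambda(T)$ for a.e. $x$, that is, if nothing is eligible at its end. Completeness is automatic when $T=\omega$.

Unlike (2.3), conditions (T1) and (T2) do not refer to the future of the plan.

## 3. Optimality of the triage rule

We begin with two lemmas that use neither (L) nor (D). The first is a standard concavity argument. It supplies Stone's multiplier without assuming that a bounded optimal plan exists.

Let $\Phi_T$ be the convex set of Borel functions $\varphi$ on $X\times[0,\omega)$ such that $\varphi(x,\cdot)$ is nondecreasing and right-continuous, $\varphi(x,0)=0$, and

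$$\int_X[\varphi(x,t)-\varphi(x,s)]\,dx\le\min(t,T)-\min(s,T)\quad\text{for }s\le t. \tag{3.1}$$

It contains the accumulated effort of every plan. Let $\Gamma_x$ be the support in $(0,T)$ of the measure $\varphi(x,dt)$, and let $\nu$ be the finite measure $pf\,dx\,dt$.

**Lemma 3.1.** (a) *The functional $\mathbf P$ has a maximizer in $\Phi_T$, unique up to null sets. Every maximizing sequence converges to it in $\nu$-measure.*

(b) *For this maximizer, equality holds in* (3.1). *The function $\lambda(s)=\operatorname{ess\,sup}_xD(x,s)$ is positive and locally Lipschitz on $[0,T)$, with $|\lambda'|\le Kf_0$. For a.e. $x$ we have $D(x,\cdot)\le\lambda$, with equality on $\Gamma_x$. Moreover,*

$$\int_0^T\lambda\,dt=\int\varphi\,b'(x,\varphi)\,d\nu\le1. \tag{3.2}$$

**Proof.** Let $\varphi_i$ be a maximizing sequence. The set $\{\varphi_i>N\}$ has $e^{-t}dx\,dt$-measure at most $1/N$, so its $\nu$-measure tends to zero as $N\to\infty$, uniformly in $i$. For $z,\bar z\le N$ with $|z-\bar z|\ge\varepsilon$, strict concavity gives

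$$b\bigl(x,\tfrac12(z+\bar z)\bigr)-\tfrac12b(x,z)-\tfrac12b(x,\bar z)\ge c_{N,\varepsilon}(x)>0 .$$

Since $\frac12(\varphi_i+\varphi_j)\in\Phi_T$, the $\nu$-integral of $c_{N,\varepsilon}$ over the set where $\varphi_i,\varphi_j\le N$ and $|\varphi_i-\varphi_j|\ge\varepsilon$ tends to zero. Thus the sequence is Cauchy in $\nu$-measure.

A subsequence therefore converges, for a.e. $x$ with $p(x)>0$, at every point of one countable dense set of times. Define $\varphi$ by taking limits from the right along this set, and put $\varphi=0$ where $p=0$. Fatou's lemma gives $\varphi\in\Phi_T$. The subsequence converges at the continuity points of $\varphi(x,\cdot)$, so $\varphi$ is a maximizer by bounded convergence. A sequence alternating between two maximizers shows that they agree $\nu$-a.e. Part (b) will show that every maximizer vanishes where $p=0$, since $D=0$ there.

To prove (b), note that $0\le y\le Kf_0$. This gives the Lipschitz bound and, by way of rational times, the inequality $D(x,\cdot)\le\lambda$ for a.e. $x$. Positivity is clear.

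Let $\tilde\varphi\in\Phi_T$. As $\varepsilon$ decreases from $1$ to $0$, the quotient $[b(x,\varphi+\varepsilon(\tilde\varphi-\varphi))-b(x,\varphi)]/\varepsilon$ is at least $-1$ and increases to $b'(x,\varphi)(\tilde\varphi-\varphi)$. Hence $\iint y\tilde\varphi\le\iint y\varphi\le1$.

Take for $\tilde\varphi$ the accumulated effort of the plan that, at each time $s<T$, distributes unit effort in proportion to $p$ on the set $\{x:D(x,s)>(1-\varepsilon)\lambda(s)\}$. Then

$$(1-\varepsilon)\int_0^T\lambda\le\iint y\varphi=\iint D(x,s)\,\varphi(x,ds)\,dx\le\iint\lambda(s)\,\varphi(x,ds)\,dx\le\int_0^T\lambda .$$

Letting $\varepsilon\to0$ forces equality throughout. The remaining assertions follow because $\lambda$ is positive and $\lambda-D(x,\cdot)$ is continuous. ∎

Now let $\varphi$ be any member of $\Phi_T$, and let $\lambda$ be continuous on $[0,T)$. Call $(x,s)$ a *contact* if $p(x)>0$, $0<s<T$, and $\lambda-D(x,\cdot)$ attains its minimum over $[0,T)$ at $s$.

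**Lemma 3.2.** *At a contact $(x,s)$, for $k=v(x,s)$ and for $k=v(x,s-)$,*

$$kS(x,t)-\lambda(t)\le kS(x,s)-\lambda(s)\quad\text{for all }t\in[0,T). \tag{3.3}$$

*If the times of contacts are dense, there is a nonincreasing right-continuous function $Y:[0,T)\to(0,K]$ such that $\lambda$ has right derivative $-f_0Y$. At each contact,*

$$Y(s)\le v(x,s)e^{-\ell(x,s)}\le v(x,s-)e^{-\ell(x,s)}\le Y(s-). \tag{3.4}$$

**Proof.** The function $kS-D$ has derivative $(v-k)f$, so it is greatest at $s$. So is $D-\lambda$, and adding the two gives (3.3).

Regarded as a function of the variable $\int_0^tf_0$, the function $S(x,\cdot)$ has derivative $-e^{-\ell}$ and is therefore convex. By (3.3), $\lambda$ is touched from below by a convex function of this variable at each point of a dense set. The supremum of these functions is convex and equals $\lambda$ on $(0,T)$ by continuity. Let $-Y$ be the right derivative of $\lambda$ in this variable. Comparing one-sided derivatives in (3.3) gives (3.4), and hence $0<Y\le K$. ∎

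The following is our main result. In part (c), $\lambda'$ is the right derivative.

**Theorem 3.3.** *Let $0<T\le\omega$.*

(a) *The plan of a complete triage run on $[0,T)$ is optimal for $T$, and its threshold is $\operatorname{ess\,sup}_xD(x,\cdot)$.*

(b) *Suppose* (L) *and* (D) *hold. Then there is an optimal plan $\psi$, unique up to null sets, and it is the plan of a complete triage run $(\psi,\lambda)$.*

(c) *Under the hypotheses of* (b), *for every $x\in X$ there is a time $\tau(x)\in[0,T]$ such that, for $0<t<T$,*

$$\frac{f(x,t)}{S(x,t)}<-\frac{\lambda'(t)}{\lambda(t)}\quad\text{if and only if}\quad t<\tau(x). \tag{3.5}$$

*If $x$ is at least as harsh as $\bar x$, then $\tau(x)\le\tau(\bar x)$. For a.e. $x$, the set $\{t:\psi(x,t)>0\}$ is, up to a null set, a possibly empty interval $(\sigma(x),\tau(x))$, and*

$$p(x)b'(x,\varphi(x,t))=\min\Bigl\{p(x)b'(x,0),\ \frac{-\lambda'(t)}{f(x,t)}\Bigr\}\quad\text{for }0<t<\tau(x). \tag{3.6}$$

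**Proof.** We first prove (a). Consider any run, complete or not, and put $M=\min(\lambda,q(x,\cdot))$. Almost everywhere on $\{q\le\lambda\}$ we have $M'=q'=-y$, by (T1). On $\{q>\lambda\}$ we have $M'=\lambda'\le-y$ a.e., with equality if $\varphi>0$, by (T2). Thus $M-D(x,\cdot)$ is nonincreasing, and it is constant once $\varphi(x,\cdot)$ is positive. Since $\lambda\ge M$, it follows that for a.e. $x$,

$$\varphi(x,s)>0\ \text{ and }\ q(x,s)>\lambda(s)\quad\Longrightarrow\quad(x,s)\text{ is a contact}. \tag{3.7}$$

If the run is complete, $M-D$ vanishes at $T$. Hence $D\le M\le\lambda$, with equality a.e. where $\psi>0$. This is (2.3), and (a) follows.

We prove (b) and (c) together. Let $\varphi$ and $\lambda$ be given by Lemma 3.1. For a.e. $x$, each $s\in\Gamma_x$ gives a contact. These times are dense because all effort is used, so Lemma 3.2 applies.

*Step 1: $\varphi$ comes from a plan.* For $s\le t$ in $\Gamma_x$, (3.4) and the monotonicity of $\ell$ give

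$$g(x,\varphi(x,t))-g(x,\varphi(x,s-))\le\ln Y(s-)-\ln Y(t).$$

Apply this to the first and last points of $\Gamma_x$ in any compact interval. It shows that the Stieltjes measure of $g(x,\varphi(x,\cdot))$ is dominated by $-d\ln Y$. Since $g'>0$ is continuous, $\varphi(x,dt)$ is absolutely continuous with respect to $-d\ln Y$.

Let $N$ be a Lebesgue null set carrying the singular part of $-d\ln Y$. By (3.1), $\varphi(x,dt)$ gives $N$ no mass for a.e. $x$. Therefore $\varphi(x,\cdot)$ is locally absolutely continuous, and $\psi=\varphi'$ is the unique optimal plan.

Put $r=-Y'/Y$, which exists a.e. For a.e. $(x,t)$ with $\psi(x,t)>0$, we have

$$D(x,t)=\lambda(t),\qquad v(x,t)e^{-\ell(x,t)}=Y(t),\qquad r(t)=\rho(x,t)+g'(x,\varphi(x,t))\,\psi(x,t). \tag{3.8}$$

The second equation is (3.4) at a continuity point of $Y$. The third follows from the second, because two a.e. differentiable functions have equal derivatives a.e. on the set where they coincide.

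*Step 2: the basic inequality.* Fix any $\xi\in X$, and put

$$u(t)=Y(t)e^{\ell(\xi,t)},\qquad W(t)=u(t)S(\xi,t)-\lambda(t).$$

For $t>0$ we have $u=-\lambda'/f(\xi,\cdot)$.

**Claim.** For a.e. $t\in(0,T)$, if $W(t)>0$ then $r(t)>\rho(\xi,t)$.

**Proof.** Take $t$ such that $\int_X\psi(x,t)\,dx=1$ and (3.8) holds for a.e. $x$ in $A=\{x:\psi(x,t)>0\}$. Write $w(x)=g'(x,\varphi(x,t))$. By (D),

$$1\ge\int_z^\infty b'(x,\zeta)\,d\zeta\ge b'(x,z)\int_z^\infty e^{-g'(x,z)(\zeta-z)}\,d\zeta=\frac{b'(x,z)}{g'(x,z)}. \tag{3.9}$$

On $A$ we have $v\ge D=\lambda$, so $1/w\le p/v\le p/\lambda(t)$. Hence $0<\int_Adx/w<\infty$.

Suppose that $r(t)\le\rho(\xi,t)$. By (3.8), $\rho(\xi,t)-\rho(x,t)\ge w(x)\psi(x,t)>0$ for a.e. $x\in A$. Condition (L) then gives

$$\rho(\xi,s)-\rho(x,s)\ge w(x)\psi(x,t)\quad\text{for }t\le s<\omega,$$

while (D) gives

$$g(x,\varphi(x,s))-g(x,\varphi(x,t))\le w(x)[\varphi(x,s)-\varphi(x,t)].$$

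Since $y(x,t)=u(t)f(\xi,t)$, these two inequalities yield

$$\ln\frac{y(x,s)}{u(t)f(\xi,s)}\ \ge\ w(x)\bigl\{(s-t)\psi(x,t)-[\varphi(x,s)-\varphi(x,t)]\bigr\}.$$

By (3.1), the expression in braces has a nonnegative integral over $A$. Use $a-1\ge\ln a$, divide by $w(x)$, and integrate over $A$. We obtain

$$\int_A\frac{y(x,s)-u(t)f(\xi,s)}{w(x)}\,dx\ge0\quad\text{for }t\le s<\omega .$$

Now integrate over $s\in(t,\omega)$ and use $D(x,t)=\lambda(t)$. The result is $-W(t)\int_Adx/w\ge0$, which proves the claim.

*Step 3: the time of abandonment.* The function $W$ is right-continuous and locally of bounded variation. Since $u\,dS=d\lambda$, we have $dW=S\,du$. The singular part of $du$ is nonpositive, and its absolutely continuous part has density $u(\rho-r)$. By the claim, on any interval where $W>0$, both $u$ and $W$ are strictly decreasing and $u'<0$ a.e.

Suppose that $W(t)>0$ and that $W\le0$ at some earlier time. Let $s$ be the supremum of such earlier times. Since $W$ has no upward jumps, $W(s)\le0$. Then $s<t$ and $dW\le0$ on $(s,t]$, so $W(t)\le0$, a contradiction. Therefore $\{W>0\}$ is an interval $[0,\tau(\xi))$, and this is (3.5).

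If $x$ is at least as harsh as $\bar x$, then $f(x,s)/f(x,t)\le f(\bar x,s)/f(\bar x,t)$ for $s\ge t$. Integrating in $s$ shows that $f/S$ is at least as large at $x$ as at $\bar x$. Thus $\tau(x)\le\tau(\bar x)$.

*Step 4: identification of the plan.* Locations with $p=0$ are never searched and never eligible. Fix a nonexceptional $x$ with $p(x)>0$, take $\xi=x$, and omit $x$ from the notation.

At a.e. $t$ with $\psi(t)>0$, the function $\varphi$ is not constant after $t$. By (2.2) and (3.8), $q(t)>D(t)=\lambda(t)$, which proves (T1). Also $v(t)=u(t)$, so $W(t)=q(t)-\lambda(t)>0$ and $t<\tau$. Hence $\varphi$ is constant from $\tau$ on, and

$$q(t)=D(t)\le\lambda(t)\quad\text{for }\tau\le t<T. \tag{3.10}$$

Next we show that $v\le u$ on $(0,\tau)$. Suppose that $v(t)>u(t)$ for some $t\in(0,\tau)$. Let $[t,t_1)$ be the largest interval of this form in $[t,\tau)$ on which $v>u$. It is nonempty by right-continuity. On it $(\lambda-D)'=f(v-u)>0$, so $\lambda>D$ on $(t,t_1)$, and $v$ is constant there. Since $u$ decreases, this forces $t_1=\tau$. Then $\varphi$ is constant from $t$ on, and

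$$D(t)=v(t)S(t)>u(t)S(t)>\lambda(t),$$

which is impossible.

Suppose now that $t<\tau$ and $\varphi(t)>0$. Let $s$ be the last point of $\Gamma_x$ in $(0,t]$. By (3.4), $v(t)=v(s)\ge u(s)\ge u(t)$. Thus $v(t)=u(t)$, and (3.6) follows.

By (3.10), $x$ can be eligible only before $\tau$, so the last two paragraphs prove (T2). The run is complete because $q(T)=D(T)\le\lambda(T)$. Finally, let $\sigma=\inf\{t:\varphi(t)>0\}$, with $\sigma=\tau$ if $\varphi\equiv0$. On $(\sigma,\tau)$ we have $v'=u'<0$ a.e., so $\psi>0$ a.e. there. ∎

**Remark 3.4.** Under (L) and (D), equation (3.8) gives the optimal search rates. On the set $A(t)$ of locations being searched,

$$\psi=\frac{r-\rho}{g'},\qquad r(t)=\Bigl(1+\int_{A(t)}\frac{\rho}{g'}\,dx\Bigr)\Big/\int_{A(t)}\frac{dx}{g'} .$$

Stone [9, Section 2] observed that if one equalizes urgency over all locations separately at each time, the result is optimal provided it happens to increase with time. This is analogous to the nestedness condition of Chiappori, McCann and Pass [2] in optimal transport. Theorem 3.3 needs no such proviso, because the threshold withdraws each location from the equalization at the right moment.

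## 4. Determination of the threshold

Under (L) and (D), let $\Lambda(T)$ be the initial threshold of the optimal run for $T$. It is well defined by Theorem 3.3.

**Theorem 4.1.** (a) *Suppose* (D) *holds. Two triage runs with the same initial threshold agree on their common interval. A complete run is not the restriction of a run on a longer interval.*

(b) *Suppose* (L) *and* (D) *hold. Then $\Lambda$ is a continuous, strictly decreasing map of $(0,\omega]$ onto $[\Lambda(\omega),K)$. Each $\lambda_0$ in this range starts exactly one complete run, and that run is optimal for the time at which it ends. No other $\lambda_0$ starts a complete run.*

**Proof.** By (3.7), Lemma 3.2 applies to every run. Consider two runs, on $[0,T_1)$ and $[0,T_2)$, distinguished by subscripts, and put $\Delta=\lambda_1-\lambda_2$. For $t_1<T_2$, let

$$C=K/\lambda_2(t_1)^3,\qquad F=\max_{[0,t_1]}f_0 .$$

**Claim.** Let $t\le\bar t\le t_1$ and $t\le T_1$. Suppose that $\Delta(t)=\max_{[0,t]}\Delta\ge0$. If $\bar t>t$, suppose also that for a.e. $x$,

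$$q_1(x,t)>\lambda_1(t)\quad\Longrightarrow\quad v_1(x,t)e^{-\ell(x,t)}<Y_2(\bar t). \tag{4.1}$$

Put $\beta=\Delta(t)+F(\bar t-t)[Y_2(t)-Y_2(\bar t)]$. Then

$$\varphi_2(x,\bar t)-\varphi_1(x,t)\le C\beta p(x)\ \text{ for a.e. }x,\quad\text{and hence}\quad\bar t-t\le C\beta. \tag{4.2}$$

**Proof.** Fix a nonexceptional $x$ with $\varphi_2(x,\bar t)>\varphi_1(x,t)$, omit it from the notation, and put $k_1=v_1(t)$. At a.e. $s<\bar t$ with $\psi_2(s)>0$, run 2 has a contact, and $k=v_2(s)$ satisfies $kS(s)>\lambda_2(s)$ and $ke^{-\ell(s)}=Y_2(s)$. We show that for such $s\ne t$,

$$(k_1-k)S(s)\le\beta. \tag{4.3}$$

Suppose that (4.3) fails, so that $k_1>k$.

If $s<t$, consider

$$G=k_1S-\lambda_1=(kS-\lambda_2)+(k_1-k)S-\Delta .$$

We have $G(s)>0$, since $\beta\ge\Delta(s)$. By (3.3) and the hypothesis on $\Delta$, each of the three terms on the right is at least as large at $s$ as at $t$, and the second is strictly larger. Thus $G(s)>\max\{0,G(t)\}$. But wherever $G>0$ in $[0,t]$, we have $q_1\ge k_1S>\lambda_1$. There (T2) gives $G'=-\lambda_1'-k_1f\ge0$ a.e. This is a contradiction.

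If $s>t$, then $k_1e^{-\ell(t)}>ke^{-\ell(s)}\ge Y_2(\bar t)$. By (4.1), $k_1S(t)\le\lambda_2(t)+\Delta(t)$. On $(t,s)$ we have

$$(kS-\lambda_2)'=f_0(Y_2-ke^{-\ell})\le F[Y_2(t)-Y_2(\bar t)].$$

Since $kS-\lambda_2$ is positive at $s$, it is at least $\Delta(t)-\beta$ at $t$. Subtraction gives $(k_1-k)S(t)\le\beta$. As $S(s)\le S(t)$, this is again a contradiction, and (4.3) is proved.

Now $k>\lambda_2(t_1)$ and $S(s)>\lambda_2(t_1)/K$. Letting $s$ increase to the supremum of the times considered, we obtain

$$v_2(\bar t)\ge\lambda_2(t_1),\qquad 0<v_1(t)-v_2(\bar t)\le K\beta/\lambda_2(t_1).$$

By (3.9), $(1/b')'=g'/b'\ge1$. Therefore

$$\varphi_2(\bar t)-\varphi_1(t)\le p\Bigl[\frac1{v_2(\bar t)}-\frac1{v_1(t)}\Bigr]\le C\beta p .$$

Integration over $X$ completes the proof of the claim.

We now prove (a). Suppose that run 1 is complete and is the restriction of a longer run 2. Apply the claim with $t=T_1<\bar t\le t_1$. Condition (4.1) is vacuous and $\Delta=0$, so $1\le CF[Y_2(t)-Y_2(\bar t)]$. As $\bar t\downarrow t$, this contradicts right-continuity.

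Next suppose that $\lambda_1=\lambda_2$ on $[0,a]$, where $0\le a<\min(T_1,T_2)$. Choose $t_1\in(a,\min(T_1,T_2))$ so close to $a$ that $\varepsilon=Y_2(a)-Y_2(t_1)$ satisfies $CF\varepsilon<1/3$. Let $\bar\Delta(t)=\max_{[0,t]}\Delta$. Choose $c>a$ so that $c+\gamma\le t_1$, where $\gamma=2C\bar\Delta(c)$.

Assume that $\gamma>0$. For a.e. $t\in(a,c)$ with $\Delta(t)=\bar\Delta(t)$, we have $Y_1(t)\ge Y_2(t+\gamma)$. Otherwise (T2) would give (4.1) with $\bar t=t+\gamma$, and (4.2) would give $\gamma\le\gamma/2+\gamma/3$. Almost everywhere, $\bar\Delta'$ equals $f_0(Y_2-Y_1)$ on $\{\Delta=\bar\Delta\}$ and vanishes elsewhere. Hence

$$\bar\Delta(c)\le F\int_a^c[Y_2(t)-Y_2(t+\gamma)]\,dt\le F\gamma\varepsilon\le\tfrac23\bar\Delta(c),$$

a contradiction. Thus $\lambda_1\le\lambda_2$ just after $a$, and by symmetry they are equal there.

It follows that thresholds which agree at $0$ agree on the whole common interval. The claim with $\bar t=t$, used in both directions, then gives $\varphi_1=\varphi_2$. This proves (a).

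To prove (b), note that $\Lambda$ is injective by (a). For continuity, let $T_i\to T$, and let $\varphi_i,\lambda_i$ and $\varphi,\lambda$ belong to the corresponding optimal runs. Stopping at time $s$ a plan with deadline $t>s$ lowers $\mathbf P$ by at most

$$\min\Bigl\{K(t-s),\ \int_Xp(x)S(x,s)\,dx\Bigr\}. \tag{4.4}$$

Hence the $\varphi_i$, stopped at $T$, form a maximizing sequence in $\Phi_T$. The total effort removed by stopping tends to zero, so Lemma 3.1 shows that $\varphi_i\to\varphi$ in $\nu$-measure.

Along any subsequence that converges $\nu$-a.e., we have $D_i(x,s)\to D(x,s)$ for a.e. $x$ and all $s$. Thus $\liminf\lambda_i(s)\ge\lambda(s)$ for $s<T$. By (3.2) and bounded convergence, $\int_0^{T_i}\lambda_i\to\int_0^T\lambda$. These two facts imply that $\lambda_i\to\lambda$ in $L^1$, the functions being extended by zero. They have a common Lipschitz constant near $0$, so $\lambda_i(0)\to\lambda(0)$. Every subsequence has a further subsequence of this kind, and so $\Lambda$ is continuous.

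Finally, $K\ge\Lambda(T)\ge\operatorname{ess\,sup}_xq(x,T)$. For $0<k<K$, a positive amount of effort is needed to reduce $v$ to $k$ almost everywhere. Also $S(x,T)\ge1-\int_0^Tf_0$. Hence $\Lambda(T)\to K$ as $T\to0$. Being continuous, injective and at most $K$, the function $\Lambda$ is strictly decreasing with the stated range. The remaining assertions follow from (a) and Theorem 3.3. ∎

**Remark 4.2.** Assume (L) and (D), and let $T<\omega$ and $0<\lambda_0<K$. The rule started from $\lambda_0$ exhausts the eligible locations by time $T$ if and only if $\lambda_0\ge\Lambda(T)$. Thus $\Lambda(T)$ can be found by bisection, whatever the number of cells. By (4.4), the optimal plan for $T$ is within $\int_Xp(x)S(x,T)\,dx$ of optimal for the problem without a deadline.

## 5. Necessity of the hypotheses

Conditions (L) and (D) are preserved when all lifetimes are conditioned to be less than a common bound, and when a location has already received some effort. The next theorem shows that, if these two operations are allowed, neither condition can be weakened.

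**Theorem 5.1.** (a) *Let $f_1,f_2$ be any two lifetime densities that satisfy* (R2) *but not* (L). *Then there is a two-cell problem with exponential detection functions, and with these lifetimes conditioned to be less than some $\bar\omega<\omega$, that has the following property. Its unique optimal plan for $T=\bar\omega$ searches one cell, leaves it for an interval of time, and then returns to it. This plan is not the plan of a triage run.*

(b) *Let $b$ be any detection function that satisfies* (R1) *but not* (D). *Then the same property holds for some two-cell problem with truncated exponential lifetimes, exponential detection in one cell, and detection function $b(a+\cdot)-b(a)$, for some $a>0$, in the other.*

**Proof.** In case (a), let $L=\ln(f_2/f_1)$. If the positive and negative parts of $L'$ were both nondecreasing, one of them would vanish identically and (L) would hold. After relabelling the cells if necessary, there are therefore $0<t_1<t_2<\omega$ and $w_2>0$ with $L'(t_1)>w_2>L'(t_2)$. Put $g(z)=w_2z$.

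In case (b), let $g=-\ln b'$. There are $0<t_1<t_2$ and $\kappa$ with $g'(t_1)<\kappa<g'(t_2)$. Take $f_1\propto e^{-(1+\kappa)t}$, $f_2\propto e^{-t}$ and $L(t)=\kappa t$.

In both cases $G=L-g$ satisfies $G'(t_1)>0>G'(t_2)$, and one of $L'$, $g'$ is constant. Let $t_0\in(t_1,t_2)$ be the largest maximizer of $G$ on $[t_1,t_2]$, and put

$$I_c(s)=\int_s^cf_1(t)\bigl(e^{G(t)-G(c)}-1\bigr)\,dt .$$

Then $I_{t_0}(t_1)<0$. We may therefore choose $c\in(t_0,t_2)$ with $G'(c)<0$ and $I_c(t_1)<0$. The function $I_c$ is positive just to the left of $c$. Let $a$ be its largest zero in $(t_1,c)$. Then $I_c>0$ on $(a,c)$, and $I_c'(a)\ge0$ gives $G(a)\le G(c)$. Choose $\bar\omega\in(c,t_2)$ with $G'<0$ on $[c,\bar\omega]$, and choose $w_1>\max_{[0,\bar\omega]}|L'|$.

Take two cells of unit area, with $b_1(z)=1-e^{-w_1z}$. Let $b_2(z)$ be $1-e^{-w_2z}$ in case (a) and $b(a+z)-b(a)$ in case (b). Choose the prior probabilities so that

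$$\ln(y_2/y_1)=L(t)-g(a+\varphi_2)+w_1(\varphi_1-a)-G(c). \tag{5.1}$$

Search only cell 1 on $(0,a)$ and only cell 2 on $(a,c)$. For $c<t<\bar\omega$, put $\varphi_1=a+z(t)$ and $\varphi_2=t-\varphi_1$, where $z(t)$ solves

$$L(t)-g(t-z)+w_1z=G(c).$$

The left side increases with $z$. It is too small at $z=0$ and too large at $z=t-c$. Thus there is a unique solution in $(0,t-c)$, and

$$z'=\frac{g'(t-z)-L'(t)}{g'(t-z)+w_1}\in(0,1).$$

The numerator is positive because $G'<0$ on $[c,\bar\omega]$ and one of $L'$, $g'$ is constant. So both cells are searched after $c$.

After $c$ we have $y_1=y_2$, and hence $D_1=D_2$. On $(a,c)$ the right side of (5.1) is $G(t)-G(c)$, so $D_2-D_1$ is a positive multiple of $I_c$. On $(0,a)$ the right side of (5.1) increases to $G(a)-G(c)\le0$, so $D_1\ge D_2$. Thus (2.3) holds with $\lambda=\max(D_1,D_2)$. The plan is optimal, and it is unique by Lemma 3.1.

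If it were the plan of a triage run, its threshold would be this $\lambda$, by Theorem 3.3(a). By (2.2), both cells would be eligible near $c$. Both have been searched, but $y_1\ne y_2$ just before $c$. This contradicts (T2). ∎

## 6. Examples

**Example 1: any number of cells.** Take $J$ cells of unit area, with probabilities $p_j$, detection functions $1-e^{-w_jz}$, and survival functions $e^{-\mu_jt}$. Other areas can be absorbed into the $w_j$. Then

$$q_j=p_jw_je^{-\mu_jt-w_j\varphi_j},\qquad y_j=\mu_jq_j .$$

Write $\eta=-\lambda'$. Each cell is *waiting*, *open* or *closed*, and all begin by waiting. Given a trial value $0<\lambda_0<\max_jp_jw_j$, proceed as follows.

1. If no waiting cell has $q_j>\lambda$, *stop*. Otherwise set $\eta$ equal to the largest $y_j$ among such cells.

2. Declare each waiting or open cell with $y_j\ge\eta$ to be open if $q_j>\lambda$, and closed otherwise. If no cell is open, go to step 1.

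3. With $A$ the set of open cells, put
$$r=\frac{1+\sum_{A}\mu_j/w_j}{\sum_{A}1/w_j},\qquad\beta=\lambda-\frac\eta r .$$
If $\beta<0$, *reject* $\lambda_0$. Otherwise search each open cell at the constant rate $(r-\mu_j)/w_j$. Then $\eta$ decays exponentially at rate $r$, and $\lambda=\beta+\eta/r$. An open cell reaches the threshold when $\eta=\beta/(\mu_j^{-1}-r^{-1})$. A waiting cell with $\mu_j<r$ reaches $y_j=\eta$ after the time $\ln(\eta/y_j)/(r-\mu_j)$. At the first of these events, go to step 2.

Each event changes the status of a cell. So there are at most $2J$ phases, and a trial takes $O(J^2)$ arithmetic operations, logarithms and exponentials.

**Proposition 6.1.** *The procedure stops, enters a phase that never ends, or rejects, according as $\lambda_0$ is greater than, equal to, or less than $\Lambda(\infty)$. In the first case it produces the optimal plan for the time at which it stops. In the second it produces the optimal plan for $T=\infty$.*

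**Proof.** Until a rejection, $h=\eta/\lambda$ is nonincreasing. Indeed, within a phase $1/h=\beta/\eta+1/r$ with $\beta\ge0$, and a return to step 1 lowers $\eta$.

An open cell has $y_j=\eta$ and $\mu_j<h\le r$, so its search rate is positive. A cell has $\mu_j\ge h$ when it is closed, so $q_j/\lambda$ never again exceeds one. A waiting cell has $y_j\le\eta$ during each phase. The procedure therefore generates a triage run, and in the first two cases this run is complete. By Theorems 3.3 and 4.1, it remains only to show that no value $\lambda_0=\Lambda(T)$ is rejected.

Suppose that $\Lambda(T)$ is rejected at time $t$. By Theorem 4.1(a), the optimal run agrees with the procedure up to $t$, and $t<T$. By Theorem 3.3(c), the optimal run searches a fixed set $A^*$ of cells just after $t$. These cells are eligible at $t$ by (2.2), and they have the greatest urgency among eligible cells by (T2). Thus $A^*\subset A$. Conversely, a cell of $A$ has $t<\tau$ and $v(t)=u(t)$ in the notation of Section 3. Since $v\le u$ and $u$ decreases strictly, it belongs to $A^*$.

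Hence $A^*=A$, and $\beta<0$ makes $-\lambda'/\lambda$ strictly increasing just after $t$ in the optimal run. But $-\lambda'/\lambda$ is nonincreasing in that run. To see this, adjoin a cell with probability zero and an arbitrary rate $\mu>0$, and apply (3.5). This contradiction completes the proof. ∎

For two cells with $w_1=w_2=w$ and $\mu_1>\mu_2+w$, the cells cannot be open together, since that would give $r<\mu_1$. Let $T=\infty$. If cell 1 is searched at all, it closes at a time $t_0$ with $\lambda(t_0)=q_1(t_0)$. The final phase has $\beta=0$, so $\lambda(t_0)=y_2(t_0)/(\mu_2+w)$. Equating these gives

$$t_0=(w+\mu_1-\mu_2)^{-1}\ln\frac{p_1(1+w/\mu_2)}{p_2},$$

which is the switching time in Case 1 of [9, Section 4].

**Example 2: a continuous prior.** Let $X=[1,\infty)$, and let the lifetime at $x$ be exponential with mean $x$. Let $b=1-e^{-wz}$ with $w=\frac32-\ln2$. Take

$$wp(x)=\begin{cases}\lambda_0x,&1\le x\le2,\\ 8\lambda_0x^{-2}e^{1-2/x},&x>2,\end{cases}$$

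where $\lambda_0$ normalizes $p$. With $\theta=1+t/2$, the optimal plan for $T=\infty$ is

$$\psi(x,t)=\frac1w\Bigl(\frac3{2\theta}-\frac1x\Bigr)\quad\text{for }\theta<x<2\theta,$$

and zero elsewhere.

To verify this, note that $\int_X\psi\,dx=1$, and put $\lambda=\lambda_0\theta^{-2}$. Inside the band, $y=\lambda_0\theta^{-3}=-\lambda'$ and $q/\lambda=x/\theta>1$. Ahead of the band, $y/(-\lambda')$ increases with time and reaches one when the band arrives. Behind the band, $q/\lambda$ decreases from one. So (T1) and (T2) hold, and Theorem 3.3(a) applies.

The search moves as a widening band toward milder country. Although there is no deadline, every location is given up at the finite time $\tau(x)=2(x-1)$.

## Acknowledgment

Stone [9] credits H. R. Richardson with the formulation of the problem and with the switch-over form of the two-cell solution. Condition (2.3) and its use for verification are Stone's. The equalization of marginal returns in (T2) goes back to Koopman [4]; see also [8]. Ranking by marginal cost of delay is the idea of the generalized $c\mu$ rule [10]. The word triage is borrowed from the treatment of mass casualties, where Mills, Argon and Ziya [5] studied a related fluid model with declining survival probabilities.
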